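\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\state{\mathcal{S}}
\def\action{\mathcal{A}}
\def\modes{\mathcal{X}}
\def\tran{\mathrm{P}}
\def\ind{\mathbf{1}}
\def\loss{\mathrm{Loss}}
\def\tO{\tilde{O}}
\def\tOm{\tilde{\Omega}}
\def\eps{\epsilon}
\def\quiz{\mathsf{quiz}}
\def\audit{\mathsf{audit}}
\def\win{\mathsf{win}}
\def\lose{\mathsf{lose}}

\title{Reinforcement Learning with Aggregated States\\ Is Inherently Sequential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic Q-learning with $M$ aggregate states needs a number of episodes nearly linear in $M$, and eventually loses only $O(\eps)$ per period, where $\eps$ is the aggregation error. We prove that no algorithm can parallelize either guarantee. For every $\gamma\in(0,1)$ there are two-action Markov decision processes, with $\eps=0$ and horizon polylogarithmic in $M$, in which polynomially many agents sharing all their observations need $\tOm(M^{1-\gamma})$ time steps to see any reward. A single agent learns these processes in $\tO(M)$ steps. When $0<\eps\le 1/H$, where $H$ is the horizon, a barrier remains even with a simulator. Every algorithm limited to about $M^{1-\gamma}$ rounds of polynomially many queries loses $\tOm(\eps H)$ per period in the worst case, which matches, up to logarithmic factors, what one round achieves. Thus the factor $H$ that separates on-policy from batch value learning is information-theoretic, and removing it takes almost as many sequential steps as there are aggregate states.
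\end{abstract}

\section{Introduction}

State aggregation is one of the few forms of generalization known to support efficient reinforcement learning (RL) under arbitrary dynamics. Suppose that the state-action pairs are divided into $M$ cells, and that optimal values within a cell differ by at most $\eps$. Dong, Van Roy and Zhou \cite{dong}, building on \cite{jin}, showed that optimistic Q-learning then has regret $\tO(\sqrt{H^5MK}+\eps HK)$ over $K$ episodes of length $H$. Their agent revises its policy continually and discounts old experience. In this paper we ask whether this is necessary, or whether many agents collecting data in parallel could do the same job in a few rounds. We show that $M^{1-o(1)}$ sequential steps are necessary, already at horizon $M^{o(1)}$, for any polynomial number of agents and any amount of computation. The exponent of $M$ is optimal.

Tabular RL behaves very differently. There, $O(H+\log\log K)$ batches suffice for near-optimal regret, whatever the number of states \cite{zhang22}. In linear Markov decision processes (MDPs) satisfying a reachability condition, $O(H)$ batches suffice to find a near-optimal policy, whatever the dimension \cite{huang,qiao}. Concurrent learning has been developed in a similar spirit \cite{dimakopoulou}, including with aggregated states \cite{chen}. One might therefore expect $M$ to affect the amount of data required, but not the number of rounds.

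Earlier lower bounds on adaptivity are far from linear in the dimension at short horizons, unless the learner is restricted. For $d$-dimensional linear MDPs, Huang et al.\ \cite{huang} prove that $\Omega(dH)$ batches are needed if each batch uses one deterministic policy. For arbitrary policies their bound is $\tOm(H)$. The work closest to ours is that of Johnson, Pike-Burke and Rebeschini \cite{johnson}, who prove an $\Omega(\log\log d)$ bound for discounted problems with linear value functions and infinitely many actions. Jia et al.\ \cite{jia} use aggregation to show that policy evaluation from a given data distribution can be exponentially hard. Our bounds allow arbitrary policies and real-time coordination, and they use only two actions and indicator features. For a class with polynomial sample complexity and unrestricted policies, we know of no earlier bound that grows as a power of the dimension at polylogarithmic horizon.

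Our second result concerns the quality of the policy that is eventually learned. Approximate value iteration with fixed sampling weights can lose order $\eps H$ per period \cite{tsitsiklis,vanroy}. Van Roy \cite{vanroy} showed that on-policy weights reduce the loss to $O(\eps)$. Dong et al.\ \cite{dong} attain this loss while learning, and remark that uniform replay does not. These comparisons concern particular algorithms. They leave open whether a better estimator, or a modest number of rounds of data collection, would close the gap. We show that neither does. Even with a simulator, the best per-period loss stays at $\tilde\Theta(\eps H)$ from the first round until about $M^{1-\gamma}$ rounds have passed, for any fixed $\gamma>0$.

\section{Problem Formulation}

An episodic MDP has finite state and action spaces $\state$ and $\action$, a horizon $H$, an initial state $s_1$, transition kernels $\tran_h$, and deterministic rewards $r_h(s,a)\in[0,1]$. The index $h\in[H]=\{1,\dots,H\}$ is called the stage. The optimal value functions satisfy $V^*_{H+1}=0$ and
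\[
Q_h^*(s,a)=r_h(s,a)+\tran_hV^*_{h+1}(s,a),\qquad V_h^*(s)=\max_aQ_h^*(s,a),
\]
where $\tran_hV(s,a)$ is the expectation of $V$ at the next state. We write $V^\pi_h$ and $Q^\pi_h$ for the values of a policy $\pi$. Logarithms are natural, and tildes hide polylogarithmic factors, whose degree may depend on $\gamma$.

\begin{definition}[\cite{dong}]\label{def:agg}
Maps $\phi_h:\state\times\action\to[M]$, $h\in[H]$, form an \emph{$\eps$-error aggregation} if $\phi_h(s,a)=\phi_h(s',a')$ implies $|Q^*_h(s,a)-Q^*_h(s',a')|\le\eps$.
\end{definition}

The learner knows $\state$, $\action$, $H$, $s_1$, $\phi$ and $\eps$, and it observes full states. We measure its running time in \emph{ticks}.

\begin{definition}
A \emph{$(T,N)$-learner} controls $N$ agents for $T$ ticks. Each agent has its own copy of the MDP and begins at $s_1$ in stage $1$. In a tick, every agent takes one action and observes the reward and the next state. Between ticks, any agent may be restarted from $s_1$ in stage $1$, and this is compulsory after stage $H$. A learner \emph{with a simulator} may instead place any agent at any state and stage. All choices may be randomized and may depend on everything that all agents observed in earlier ticks. At the end the learner outputs a policy $\hat\pi$, possibly randomized and history-dependent. Its loss is
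\[
\loss=V_1^*(s_1)-\E\big[V_1^{\hat\pi}(s_1)\big],
\]
and its per-period loss is $\loss/H$.
\end{definition}

An algorithm that collects $R$ batches of at most $N$ episodes is an $(RH,N)$-learner. So is an algorithm that plays $N$ episodes and switches its policy fewer than $R$ times, since each of its policies can be run $N$ times in parallel and the surplus discarded. An algorithm that makes $T$ rounds of $N$ queries to a generative model is a $(T,N)$-learner with a simulator.

\section{Construction}\label{sec:walk}

In this section we describe a controlled Markov process, the \emph{walk}, on which both lower bounds rest. It hides many secrets that can only be discovered one after another, although each episode is short.

Fix $\gamma\in(0,1)$ and integers $M\ge3$ and $N\ge1$. Let
\begin{equation}\label{eq:params}
L=\lceil16\log(MN)\rceil,\qquad p=\lceil2/\gamma\rceil,\qquad k=L^p,\qquad B=L^{p+3}.
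\end{equation}
For fixed $\gamma$, the number $B$ is polylogarithmic in $MN$. We assume $M\ge B^2$, which the hypotheses of our lower bounds imply. Let $D\ge1$ be the largest integer with $(2kL)^D\le M$.

Take the complete $k$-ary tree with $D$ levels. Number its $n=1+k+\dots+k^{D-1}$ nodes in post-order, so that the subtree of a node $v$ is an interval $\{\lambda(v),\dots,v\}$ and the root is $n$. Each node has a \emph{secret} $w_v\in\{0,1\}^L$. A \emph{ticket} is a pair $(i,b)\in[L]\times\{0,1\}$. A ticket held for node $v$ is \emph{valid} if $b=w_v(i)$.

A state of the walk is a pair $(x,y)$. The \emph{buffer} $y\in\{0,1\}^L$ stores recent actions. The \emph{mode} $x$ is one of
\[
\quiz(v,i,\sigma),\qquad\audit(v,\sigma),\qquad\win,\qquad\lose.
\]
Here $v$ is a node, $i\in[L]$, and $\sigma$ holds one ticket $\sigma_u$ for each node $u$ on the path from the root to $v$, inclusive. Let $\modes$ be the set of modes. To \emph{open} a node $u$ means to append the placeholder $\sigma_u=(1,0)$ to $\sigma$ and move to $\quiz(u,1,\sigma)$. The walk starts with $y=0^L$ in the mode $x_1$ obtained by opening the root. An action $a\in\{0,1\}$ has the following effect.

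\begin{enumerate}
\item In $\quiz(v,i,\sigma)$, set $y(i)\leftarrow a$. Toss a fresh coin with heads probability $1/i$, and on heads set $\sigma_v\leftarrow(i,a)$. If $i<L$, move to $\quiz(v,i+1,\sigma)$. If $i=L$, the quiz is complete. It is \emph{passed} if $y$ and $w_v$ differ in at most $L/4$ coordinates, and \emph{failed} otherwise. If it is passed or $v$ is a leaf, move to $\audit(v,\sigma)$. Otherwise open the first child of $v$.
\item In $\audit(v,\sigma)$, move to $\lose$ if $\sigma_v$ is invalid. Otherwise delete $\sigma_v$. Then move to $\win$ if $v$ is the root, open the next sibling of $v$ if there is one, and otherwise move to the audit of the parent of $v$.
\item The modes $\win$ and $\lose$ are absorbing. We call them \emph{terminal}.
\end{enumerate}

In words, the agent is asked to recite $w_v$, and one of its answers is retained by reservoir sampling \cite{vitter}. An agent that knows $w_v$ has this answer checked at once. An agent that does not must first get through the whole subtree of $v$.

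For a mode at node $v$, let $\chi$ indicate that $\sigma_v$ is valid, and let $\bar\chi$ indicate that the tickets of all proper ancestors of $v$ are valid. Define $U(\win)=1$, $U(\lose)=0$, and
\[
U(\audit(v,\sigma))=\bar\chi\chi,\qquad
U(\quiz(v,i,\sigma))=\bar\chi\cdot\frac{(i-1)\chi+L-i+1}{L}.
\]
Also let
\begin{equation}\label{eq:q}
q(x,a)=\begin{cases}U(x)-\bar\chi\cdot\ind\{a\ne w_v(i)\}/L&\text{if }x=\quiz(v,i,\sigma),\\ U(x)&\text{otherwise.}\end{cases}
\end{equation}
Both functions take values in $[0,1]$, and $U(x_1)=1$. We will see that they are the optimal values of the walk. Neither depends on the buffer, so the buffer can be aggregated away.

\section{Main Results}

Our first theorem concerns exact aggregation. Throughout, $L$ and $B$ are given by \eqref{eq:params}.

\begin{theorem}\label{thm:exact}
Suppose that $H\ge B$ and $T+H\le M^{1-\gamma}/B^2$. There is a family of two-action MDPs of horizon $H$, sharing their state space, their initial state, and a $0$-error aggregation with at most $M$ aggregate states, with the following property. Every member has $V_1^*(s_1)=1$, and for every $(T,N)$-learner there is a member on which
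\[
\loss\ge1-1/M.
\]
On that member, with probability at least $1-1/M$, no agent ever receives a nonzero reward.
\end{theorem}

Take $N$ polynomial, or even quasi-polynomial, in $M$, and take $H=B$. The horizon is then polylogarithmic in $M$, and one agent running optimistic Q-learning attains loss $1/10$ in $\tO(M)$ ticks. By Theorem~\ref{thm:exact}, all $N$ agents together need $\tOm(M^{1-\gamma})$ ticks, so their speedup is $\tO(M^\gamma)$. The number of batches or policy switches is also $\tOm(M^{1-\gamma})$. This is exponential in a power of $H$, whereas the tabular requirement is essentially linear in $H$.

In these MDPs both $Q^*$ and $V^*$ are linear in at most $M$ known indicator features. The lower bound therefore applies to every larger class that contains such problems, for example the linear $Q^*/V^*$ model and the bilinear classes of \cite{bilinear}.

One might attribute Theorem~\ref{thm:exact} to the difficulty of exploration, since a simulator solves the case $\eps=0$ in one tick (Theorem~\ref{thm:upper}(b) below). When $\eps>0$, however, a simulator does not remove the barrier.

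\begin{theorem}\label{thm:approx}
Suppose that $\eps>0$, $H\ge2B$ and $T+H\le M^{1-\gamma}/B^2$. There is a family of two-action MDPs of horizon $H$, sharing their state space, their initial state, and an $\eps$-error aggregation with at most $M$ aggregate states, with the following property. For every $(T,N)$-learner with a simulator there is a member on which
\[
\frac{\loss}{H}\ge\frac{\min\{1,\eps H\}}{32LB}.
\]
\end{theorem}

The following upper bounds show that both theorems are nearly tight. They adapt known methods, and we prove them for completeness. Part (a) combines the analysis of \cite{dong} with the infrequent updates of \cite{bai,zhang20}. Part (b) is aggregated value iteration \cite{tsitsiklis}, and part (c) is backward policy search \cite{bagnell}.

\begin{theorem}\label{thm:upper}
Let $K\ge2$ and $\beta=H\sqrt{\log(2HM)/(2K)}$. There are learners with the following guarantees on every MDP with an $\eps$-error aggregation into $M$ aggregate states.
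\begin{enumerate}
\item[(a)] Without a simulator, $K$ agents attain $\loss\le4\eps H+\tO(\sqrt{H^5M/K})$ in $O(H^3M\log K)$ ticks. One agent attains the same loss in $HK$ ticks.
\item[(b)] With a simulator, $HMK$ agents attain $\loss\le H(H+1)(\eps+\beta)$ in one tick.
\item[(c)] Suppose that the condition of Definition~\ref{def:agg} holds for $Q^\pi$, for every deterministic Markov policy $\pi$. Then, with a simulator, $MK$ agents attain $\loss\le2H(\eps+\beta)$ in $H^2$ ticks.
\end{enumerate}
\end{theorem}

Together these results exhibit a threshold. Fix a small $\gamma$ and let $H=\lceil M^\gamma\rceil$. Let $\eps\le1/H$ be inverse polynomial in $M$, and let $N$ be a sufficiently large polynomial in $M$. The minimax per-period loss with a simulator is then
\[
\tilde\Theta(\eps H)\quad\text{for }1\le T\le M^{1-2\gamma},
\qquad\qquad
O(\eps)\quad\text{for }T\ge M^{1+4\gamma}.
\]
Part (c) identifies the cause. A main point of \cite{dong} is that the aggregation need only be accurate for the optimal policy. The price of this weaker assumption is that the time needed for per-period loss $O(\eps)$ rises from at most $H^2$ to nearly $M$.

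Finally, $\gamma$ may depend on $M$. For polynomial $N$, the choice $\gamma=\sqrt{2\log L/\log M}$ gives $M^\gamma\le B=M^{o(1)}$. At horizon $H=B$, the number of ticks needed to learn with an exact aggregation thus lies between $M/H^3-H$ and $\tO(H^3M)$. We do not know whether the factor $M^\gamma$ can be removed at polylogarithmic horizon.

\section{Proof Outline of Theorems \ref{thm:exact} and \ref{thm:approx}}

We sketch the argument here and give complete proofs in the appendix. The MDP for Theorem~\ref{thm:exact} is the walk, with reward $q(x,a)$ paid at stage $H$. A plain chain of passwords would not do. An episode has room for at most $H$ of them, and a learner that finds one per batch would finish in $H$ batches. The tree avoids this limit through three properties.

\subsection{Exact Aggregation}
The outcome of a quiz determines when a ticket is checked, but not whether it is valid. An optimal agent answers all later questions correctly, so a detour through a subtree costs it nothing. The optimal values therefore do not depend on the outcome of the quiz. This is why the dynamics may read the entire buffer while the aggregation ignores it.

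\subsection{Short Episodes}
An agent that reached stage $H$ in a nonterminal mode would learn from its reward about tickets that were never audited, including that of the root. So no agent, however well informed, may be able to run out the clock. A long episode requires many failed quizzes. Failing requires many wrong answers, and thus carries a constant risk of an invalid ticket. Since at most $D$ tickets await audit at any time, surviving $2L$ failures is exponentially unlikely.

\subsection{One Secret per Tick}
Barring a lucky guess, $w_v$ has no observable effect until some agent reaches the audit of $v$. Audits are first reached in the order $1,2,\dots,n$, because skipping a node requires the secret of an ancestor, and ancestors have larger numbers. After $t$ ticks the agents therefore know at most $w_1,\dots,w_t$, whereas winning requires reaching the audit of node $n$. This style of argument comes from lower bounds for parallel optimization \cite{nemirovski}. Trees that must be processed in post-order appear in cryptographic proofs of sequential work \cite{cohen}.

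\subsection{Disabling the Simulator}
For Theorem~\ref{thm:approx}, each state carries a key, which is the secret of the last node completed. A state with a wrong key leads to a \emph{vault}, where the correct optimal value is paid out in installments of size at most $\eps$, each protected by a password. Queries beyond the learner's knowledge then reveal nothing, and the aggregation error is at most $\eps$. (Hidden rewards of size $\eps$ are also accumulated over the horizon in \cite{du}.) Half an episode suffices to hide a value $\delta$ of order $\eps H/L$. In the other half the walk is repeated about $H/(2B)$ times, each time for a prize $\delta$, and the learner misses every prize.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:exact}}

We use the notation of Section~\ref{sec:walk}. From \eqref{eq:params} we have $L\ge18$, $p\ge3$, $M\le e^{L/16}$ and $e^{-L/8}\le(MN)^{-2}$. We first record the size of the construction.

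\begin{lemma}\label{lem:count}
We have $6|\modes|\le M$ and $n>M^{1-\gamma}/B^2$.
\end{lemma}
\begin{proof}
Note that $k^{D-1}\le n\le2k^{D-1}$ and $|\modes|\le2+n(L+1)(2L)^D$. Since $k\ge L^3\ge12L+24$,
\[
6|\modes|\le(12L+24)k^{D-1}(2L)^D\le(2kL)^D\le M.
\]
Next, $2kL\le k^{(p+2)/p}$, so the maximality of $D$ gives $M<k^{(D+1)(p+2)/p}$. As $p/(p+2)\ge1-\gamma$, we get $M^{1-\gamma}<k^{D+1}\le k^2n\le B^2n$.
\end{proof}

Under the hypotheses of either lower bound, it follows that
\begin{equation}\label{eq:budget}
T+H<n\qquad\text{and}\qquad2(T+H)Ne^{-L/8}\le\frac{2MN}{B^2(MN)^2}\le\frac1M.
\end{equation}

\subsection{Exact Aggregation}

\begin{lemma}\label{lem:value}
For every state $(x,y)$ of the walk and every action $a$, the next mode $x'$ satisfies $\E[U(x')]=q(x,a)$. Moreover, $\max_aq(x,a)=U(x)$.
\end{lemma}
\begin{proof}
The second claim is immediate from \eqref{eq:q}, and so is the first when $x$ is terminal.

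Let $x=\quiz(v,i,\sigma)$, and let $\chi'$ indicate that the ticket of $v$ is valid after the coin toss. Then $i\,\E[\chi']=(i-1)\chi+\ind\{a=w_v(i)\}$. We claim that
\[
U(x')=\bar\chi\cdot\frac{i\chi'+L-i}{L}.
\]
For $i<L$ this is the definition of $U$. For $i=L$, the mode $x'$ is either the audit of $v$ or the beginning of the quiz at its first child. Both have value $\bar\chi\chi'$, as claimed. Taking expectations gives $q(x,a)$.

Let $x=\audit(v,\sigma)$. If $\chi=0$, then $x'=\lose$. If $\chi=1$, then $x'$ is the beginning of the quiz at a sibling, or the audit of the parent, or $\win$ when $v$ is the root. Each of these has value $\bar\chi$. In all cases $U(x')=\bar\chi\chi=q(x,a)$.
\end{proof}

For $w=(w_1,\dots,w_n)$, let $\mathcal M_w$ be the MDP that follows the walk from $s_1=(x_1,0^L)$. Its rewards are zero except for $r_H((x,y),a)=q(x,a)$. Lemma~\ref{lem:value} and backward induction give
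\[
Q_h^*((x,y),a)=q(x,a)\qquad\text{for all }h,x,y,a.
\]
Hence $V_1^*(s_1)=1$, and $\phi_h((x,y),a)=(x,a)$ is a $0$-error aggregation. It does not depend on $w$, and it has $2|\modes|\le M$ aggregate states.

\subsection{Short Episodes}

A walk started from $x_1$ \emph{overruns} if its mode after $B-1$ transitions is not terminal.

\begin{lemma}\label{lem:short}
Fix $w$ and start the walk from $x_1$. Let the actions be chosen in any way, with any side information, provided that future coin tosses are independent of the past and of the current action. Then the walk overruns with probability at most $e^{-L/8}$.
\end{lemma}
\begin{proof}
If the walk is abandoned early, continue it with arbitrary actions and fresh coins. It reaches a terminal mode because each node is opened at most once.

Let $F_j$ indicate that the $j$-th quiz is failed, and let $I_j$ indicate that it ends with an invalid ticket. Set both to zero if there is no $j$-th quiz. Condition on the past at the start of that quiz, and let $W$ be the number of wrong answers given in it. The final ticket records the $i$-th answer exactly when coin $i$ is heads and all later coins of the quiz are tails. Conditionally on everything up to and including the $i$-th answer, this has probability
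\[
\frac1i\prod_{l=i+1}^L\Big(1-\frac1l\Big)=\frac1L.
\]
Therefore $\E[I_j]=\E[W]/L\ge\E[F_j]/4$. Checking the four possible cases shows that
\[
(9/8)^{F_j}\,2^{-I_j}\le1+F_j/8-I_j/2.
\]
Hence $Z_j=\prod_{l\le j}(9/8)^{F_l}2^{-I_l}$ is a nonnegative supermartingale with $Z_0=1$.

At the end of any quiz, every previously opened node that is not on the path from the root to the current node has been audited successfully. So at most $D$ of the quizzes completed so far have ended with invalid tickets. If $2L$ quizzes are ever failed, then some $Z_j$ is therefore at least $(9/8)^{2L}2^{-D}$. By the maximal inequality for nonnegative supermartingales, this has probability at most
\[
2^D(8/9)^{2L}\le Me^{-L/5}\le e^{L/16-L/5}\le e^{-L/8}.
\]

Suppose instead that fewer than $2L$ quizzes are failed. A node other than the root is opened only if the quiz at its parent was failed, so at most $1+(2L-1)k\le2Lk$ nodes are opened. Each accounts for at most $L+1$ transitions. The walk thus terminates within $2Lk(L+1)\le B-1$ transitions.
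\end{proof}

\subsection{One Secret per Tick}

Define the \emph{position} of a mode by
\[
\rho(\quiz(v,i,\sigma))=\lambda(v)-1,\qquad\rho(\audit(v,\sigma))=v-1,\qquad\rho(\win)=\rho(\lose)=0.
\]
In particular, $\rho(x_1)=0$. The \emph{$t$-censored transition} is the transition of the walk with one change: a quiz completed at a node $v>t$ is always declared failed.

\begin{lemma}\label{lem:censor}
Let $1\le t<n$. Fix a state $(x,y)$ with $\rho(x)\le t-1$, an action, and the outcome of the coin.
\begin{enumerate}
\item[(a)] The $t$-censored transition depends on $w$ only through $w_1,\dots,w_t$. It leads to a mode of position at most $t$, and it leads to $\win$ only if $x=\win$.
\item[(b)] Fix $w_1,\dots,w_t$ and let the other secrets be independent and uniform. Then the true and the $t$-censored transitions differ with probability at most $e^{-L/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
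For (a), there is nothing to prove if $x$ is terminal or the transition does not complete the current quiz. Three cases remain.

If $x$ is an audit at $v$, then $v\le t<n$. The transition reads only $w_v$, and $v$ is not the root. The next mode is $\lose$, or a quiz at a sibling $v'$ with $\lambda(v')=v+1$, or the audit of the parent $v+1$. Its position is at most $v\le t$.

If a quiz at $v\le t$ is completed, the transition reads only $w_v$, and the next position is at most $v-1$.

If a quiz at $v>t$ is completed, the transition reads no secret and leaves the position unchanged. Indeed, a node and its first child have the same value of $\lambda$, and $\lambda(v)=v$ for a leaf.

For (b), the transitions can differ only in the last case, and only if the updated buffer is within Hamming distance $L/4$ of $w_v$. That distance is binomial with parameters $L$ and $1/2$. By Hoeffding's inequality, it is at most $L/4$ with probability at most $e^{-L/8}$.
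\end{proof}

\subsection{Concluding the Proof}\label{sec:conclude}

Fix a $(T,N)$-learner, and draw the secrets independently and uniformly. The \emph{true experiment} runs the learner on $\mathcal M_w$ for $T$ ticks, and then runs $\hat\pi$ for one episode during ticks $T+1,\dots,T+H$. Let $\omega$ collect the internal randomness of the learner and of $\hat\pi$, together with one uniform variable per agent and tick to generate the coins. Thus $\omega$ is independent of $w$.

The \emph{censored experiment} uses the same learner, the same $w$ and the same $\omega$. In tick $t$ it applies the $t$-censored transition, and it reports every reward as zero. By Lemma~\ref{lem:censor}(a), \eqref{eq:budget} and induction on $t$, the censored experiment has two properties in every tick $t\le T+H$:
\begin{itemize}
\item the current states and actions are functions of $(\omega,w_1,\dots,w_{t-1})$;
\item every current mode has position at most $t-1$ and is different from $\win$.
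\end{itemize}
Restarts preserve both properties, since $\rho(x_1)=0$.

Call a transition of the censored experiment \emph{lucky} if the true transition, from the same state with the same action and coin, would give a different result. For a transition in tick $t$, condition on $(\omega,w_1,\dots,w_t)$. The first property and Lemma~\ref{lem:censor}(b) show that it is lucky with probability at most $e^{-L/8}$. There are at most $(T+H)N$ transitions.

In the true experiment, index episodes by their agent and starting tick. There are at most $(T+H)N$ indices. By Lemma~\ref{lem:short}, applied conditionally on $w$ and on the past, each episode overruns with probability at most $e^{-L/8}$. By \eqref{eq:budget}, with probability at least $1-1/M$, no censored transition is lucky and no true episode overruns.

On this event the two experiments coincide. To see this, suppose that they agree before tick $t$. They then use the same states and actions in tick $t$, and they reach the same next states because no transition is lucky. A true reward can be nonzero only at stage $H\ge B$. At that stage the mode is terminal, and it is not $\win$, so the reward is $q(\lose,a)=0$.

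Thus, with probability at least $1-1/M$, every reward in the true experiment is zero. The same then holds for some fixed $w$. Returns in $\mathcal M_w$ are at most $1$, so for this $w$ we have $\E[V_1^{\hat\pi}(s_1)]\le1/M$. \qed

\section{Proof of Theorem \ref{thm:approx}}

Let
\[
J=\Big\lfloor\frac H{2B}\Big\rfloor\ge\frac H{4B},\qquad G=\Big\lfloor\frac H{2L}\Big\rfloor\ge\frac H{4L},\qquad\delta=\min\{1,G\eps\}.
\]
Divide the first $JB$ stages into $J$ \emph{blocks} of length $B$, and the next $GL$ stages into $G$ \emph{trials} of length $L$. In any remaining stages, states do not change and rewards are zero.

We define an MDP $\mathcal M_{w,z}$, where $z\in\{0,1\}^L$ is one further secret. Put $w_0=0^L$. A \emph{main state} is a triple $(x,y,\kappa)$, consisting of a state of the walk and a \emph{key} $\kappa\in\{0,1\}^L$. The key is \emph{right} if $\kappa=w_{\rho(x)}$. A \emph{vault state} is a pair $(m,y)$ with $m\in\modes\times\{0,1\}$ and $y\in\{0,1\}^L$. The initial state is $s_1=(x_1,0^L,0^L)$, whose key is right.

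During the blocks, action $a$ has the following effect. Unspecified rewards are zero.
\begin{enumerate}
\item A main state $(x,y,\kappa)$ with a wrong key moves to the vault state $((x,a),0^L)$.
\item A main state with a right key, at any stage other than the last of its block, makes a transition of the walk to some $(x',y')$ and moves to $(x',y',w_{\rho(x')})$.
\item Consider a main state with a right key at the last stage of a block. If $x$ is terminal, it earns $\delta\cdot\ind\{x=\win\}$ and moves to $s_1$. Otherwise it moves to the vault state $((x,a),0^L)$.
\item A vault state does not change. It earns $\delta$ at the first stage of each block.
\end{enumerate}
During the trials, main states do not change and earn nothing. At the $i$-th stage of a trial, action $a$ in the vault state $(m,y)$ sets $y(i)\leftarrow a$. If $i=L$ and the updated buffer equals $z$, the reward is $\delta q(m)/G$. All rewards lie in $[0,1]$.

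\subsection{Aggregation Error}

The aggregation discards buffers and keys:
\[
\phi_h((x,y,\kappa),a)=(x,a),\qquad\phi_h((m,y),a)=(m,a).
\]
It does not depend on $(w,z)$, and it has $6|\modes|\le M$ aggregate states.

\begin{lemma}\label{lem:error}
This is an $\eps$-error aggregation of $\mathcal M_{w,z}$, and $V_1^*(s_1)=\delta J$.
\end{lemma}
\begin{proof}
After the trials all values are zero, and during the trials main states have value zero. At the $i$-th stage $h$ of trial $g$,
\[
Q_h^*((m,y),a)=\frac{\delta q(m)}G\Big(G-g+\ind\big\{(y(1),\dots,y(i-1),a)=(z(1),\dots,z(i))\big\}\Big),
\]
because an optimal agent enters $z$ in every later trial. Within an aggregate state this varies by at most $\delta/G\le\eps$. In particular, $V^*_{JB+1}(m,y)=\delta q(m)$.

For $h\le JB+1$, a vault state $(m,y)$ therefore has value $\delta q(m)+\delta c_h$, where $c_h$ is the number of blocks that begin at stage $h$ or later. For $h\le JB$ this is also the value of both actions, and it does not depend on $y$.

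We claim that at every stage $h$ of block $j$,
\begin{equation}\label{eq:main}
Q_h^*((x,y,\kappa),a)=\delta q(x,a)+\delta(J-j).
\end{equation}
We use backward induction on $h$. If the transition enters the vault, \eqref{eq:main} holds because $c_{h+1}=J-j$. If it is a transition of the walk, \eqref{eq:main} follows from Lemma~\ref{lem:value}. In the remaining case $x$ is terminal, the reward is $\delta q(x,a)$, and the next state is $s_1$. The value of $s_1$ at stage $h+1$ is $\delta U(x_1)+\delta(J-j-1)=\delta(J-j)$ if $j<J$, and zero if $j=J$. This proves \eqref{eq:main}.

So the aggregation is exact during the blocks, and $V_1^*(s_1)=\delta U(x_1)+\delta(J-1)=\delta J$.
\end{proof}

\subsection{Concluding the Proof}

Fix a $(T,N)$-learner with a simulator, and draw $w_1,\dots,w_n,z$ independently and uniformly. Define $\omega$ and the true experiment as in Section~\ref{sec:conclude}. The censored experiment now makes three changes in tick $t$:
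\begin{enumerate}
\item[(i)] during the blocks, a main state of position at least $t$ is treated as having a wrong key;
\item[(ii)] transitions of the walk are $t$-censored;
\item[(iii)] rewards during the trials are zero.
\end{enumerate}
By (i), keys are checked, and the walk is advanced, only at positions at most $t-1$. By Lemma~\ref{lem:censor}(a), the resulting state and its key depend on the secrets only through $w_1,\dots,w_t$. Given the outcome of the key check, no censored reward depends on any secret. By induction, the stages, states and actions selected in tick $t$ of the censored experiment are functions of $(\omega,w_1,\dots,w_{t-1})$.

Call such a selection lucky if its true outcome would differ from its censored outcome. Depending on the selection, this requires one particular event among the following:
\begin{itemize}
\item $\kappa=w_{\rho(x)}$, where $\rho(x)\ge t$;
\item the event of Lemma~\ref{lem:censor}(b), where $\rho(x)\le t-1$;
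\item the updated buffer of a vault state equals $z$.
\end{itemize}
Conditionally on $(\omega,w_1,\dots,w_{t-1})$, the first and third events have probability $2^{-L}$, and the second has probability at most $e^{-L/8}$. So each of the at most $(T+H)N$ selections is lucky with probability at most $e^{-L/8}$. If none is lucky, the two experiments coincide.

Now consider the final episode of the true experiment, in which $\hat\pi$ is run from $s_1$. By Lemma~\ref{lem:short}, the walk overruns with probability at most $e^{-L/8}$ in each block that begins at $s_1$. There are $J\le H$ blocks. By \eqref{eq:budget}, with probability at least $1-1/M$, no selection is lucky and no such overrun occurs.

On this event the final episode earns nothing. Indeed, consider a block that begins at $s_1$. By Lemma~\ref{lem:censor}(a) and induction, in each tick $t$ of this block the state is a main state with a right key, its position is at most $t-1$, and its mode is not $\win$. At the last stage of the block the mode is terminal, so it is $\lose$. The block pays nothing and ends by returning to $s_1$. After the last block the episode is in a main state, so it earns nothing in the trials.

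On any outcome, each block pays at most $\delta$ and the trials pay at most $\delta$ in total, so the return is at most $2\delta J$. Averaging over the secrets, there is a pair $(w,z)$ for which $\E[V_1^{\hat\pi}(s_1)]\le2\delta J/M$. Since $M\ge B^2\ge4$, Lemma~\ref{lem:error} gives
\[
\loss\ge\frac{\delta J}2\ge\frac H{8B}\min\Big\{1,\frac{\eps H}{4L}\Big\}\ge\frac{H\min\{1,\eps H\}}{32LB}.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:upper}}

For estimates $\hat Q_h$ defined on aggregate states, we write $\hat Q_h(s,a)=\hat Q_h(\phi_h(s,a))$ and $\hat V_h(s)=\max_a\hat Q_h(s,a)$, with $\hat V_{H+1}=0$.

\subsection{Q-learning with Infrequent Updates}

We prove (a). Let
\[
e_1=H,\qquad e_{j+1}=e_j+\lfloor e_j/H\rfloor,\qquad\iota=\log(2HMK^2),\qquad b_j=H\sqrt{2\iota/e_j}.
\]
Initialize all estimates to $H$. Episode $\ell\in[K]$ follows the greedy policy $\pi_\ell$ for the current estimates $\hat Q^\ell$. Its visit to $(s_h^\ell,a_h^\ell)$ produces the target $r_h(s_h^\ell,a_h^\ell)+\hat V^\ell_{h+1}(s_{h+1}^\ell)$. For each stage $h$ and aggregate state $m$, divide the successive visits into groups of sizes $e_1,e_2,\dots$. After the episode that completes group $j$, set
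\[
\hat Q_h(m)\leftarrow\min\{H,\ \tilde Q\},\qquad\tilde Q=(\text{mean target in the group})+\eps+b_j.
\]
The output is one of $\pi_1,\dots,\pi_K$, chosen uniformly.

\paragraph{Number of ticks.}
One agent needs $HK$ ticks. Since $e_{j+1}\ge(1+\frac1{2H})e_j$, each pair $(h,m)$ completes at most $\Gamma=1+3H\log K$ groups. So the policy changes at most $HM\Gamma$ times. With $K$ agents, run the current policy $K$ times in parallel, process these episodes in order until an estimate changes, and discard the rest. This takes at most $H(HM\Gamma+1)=O(H^3M\log K)$ ticks.

\paragraph{Optimism.}
Let
\[
\xi_h^\ell=V^*_{h+1}(s_{h+1}^\ell)-\tran_hV^*_{h+1}(s_h^\ell,a_h^\ell),\qquad
d_h^\ell=\hat V_h^\ell(s_h^\ell)-V_h^*(s_h^\ell).
\]
The target then equals $Q_h^*(s_h^\ell,a_h^\ell)+\xi_h^\ell+d_{h+1}^\ell$. The variables $\xi$ in a given group, padded with zeros if the group is not completed, are martingale differences bounded by $H$. Apply the Azuma--Hoeffding inequality and a union bound over at most $HMK$ groups. With probability at least $1-1/K$, the mean of $\xi$ in every completed group of index $j$ is at most $b_j$ in absolute value.

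Work on this event. Consider a completed group of index $j$ for $(h,m)$, and let $\bar d$ be the mean of $d_{h+1}^\ell$ over the group. By Definition~\ref{def:agg}, every $(s,a)$ with $\phi_h(s,a)=m$ satisfies
\begin{equation}\label{eq:sandwich}
\bar d\le\tilde Q-Q_h^*(s,a)\le\bar d+2\eps+2b_j.
\end{equation}
The left inequality and induction on $\ell$ give $\hat Q_h^\ell\ge Q_h^*$ and $d_h^\ell\ge0$ throughout.

\paragraph{Loss.}
Let $X_h=\sum_\ell d_h^\ell\ge0$ and $\Delta_h=\sum_\ell[V_h^*(s_h^\ell)-Q_h^*(s_h^\ell,a_h^\ell)]\ge0$. Since the actions are greedy,
\[
X_h+\Delta_h=\sum_{\ell=1}^K\big[\hat Q_h^\ell(s_h^\ell,a_h^\ell)-Q_h^*(s_h^\ell,a_h^\ell)\big].
\]
Visits in first groups contribute at most $H^2M$ to this sum. The estimate computed from a group of index $j$ is used in at most $e_{j+1}\le(1+1/H)e_j$ visits. By Cauchy--Schwarz, the sum of $\sqrt{e_j}$ over the completed groups of stage $h$ is at most $\sqrt{M\Gamma K}$. The right inequality in \eqref{eq:sandwich} thus gives
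\[
X_h+\Delta_h\le\Big(1+\frac1H\Big)X_{h+1}+C,\qquad C=H^2M+2\eps K+4H\sqrt{2\iota M\Gamma K}.
\]
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. Since $X_{H+1}=0$, we obtain $\sum_h\Delta_h\le2HC$.

Off the concentration event, $\sum_h\Delta_h\le H^2K$. Telescoping the Bellman equation along each episode shows that $K\cdot\loss=\E\sum_h\Delta_h$. Therefore
\[
\loss\le\frac{2HC+H^2}K\le4\eps H+8H^2\sqrt{\frac{2\iota M\Gamma}K}+\frac{3H^3M}K.
\]
For $K\ge HM$, the last two terms are $\tO(\sqrt{H^5M/K})$. For $K<HM$, the claimed bound follows from $\loss\le H$.

\subsection{Learning with a Simulator}

Choose one representative state-action pair for each stage and each nonempty aggregate state. We use a standard consequence of Hoeffding's lemma. Given at most $HM$ empirical means, each of $K$ independent variables in $[0,H]$, their largest deviation from their expectations has expected value at most $\beta$.

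For (b), sample $K$ transitions from every representative in one tick. For $h=H,\dots,1$, let $\hat Q_h(m)$ be the representative's reward plus the empirical mean of $\hat V_{h+1}$ at its next states. Let $\zeta$ be the largest deviation of the corresponding empirical means of $V^*_{h+1}$, so that $\E[\zeta]\le\beta$. Then
\[
\|\hat Q_h-Q_h^*\|_\infty\le\eps+\zeta+\|\hat V_{h+1}-V^*_{h+1}\|_\infty\le(H-h+1)(\eps+\zeta),
\]
by backward induction. The greedy policy loses at most $2\sum_h\|\hat Q_h-Q_h^*\|_\infty\le H(H+1)(\eps+\zeta)$. Taking expectations proves (b).

For (c), construct $\pi_H,\dots,\pi_1$ in this order. Given the decision rules after stage $h$, estimate $Q_h^\pi$ at each representative by $K$ rollouts, which takes at most $H$ ticks. Let $\pi_h$ be greedy for these estimates. If $\zeta_h$ is the largest estimation error at a representative, then $\E[\zeta_h]\le\beta$, and
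\[
Q_h^\pi(s,a)-V_h^\pi(s)\le2(\eps+\zeta_h)\qquad\text{for all }s,a.
\]
Summed along a trajectory of an optimal policy, the left side has expectation $V_1^*(s_1)-V_1^\pi(s_1)$. Hence $\loss\le2H(\eps+\beta)$. \qed

\end{document}
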